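\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\llbracket #1\rrbracket}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two Accounts of Deference with Properties:\\ When Trusting a Forecast Justifies Acting on It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecast can deserve deference without being calibrated. It is \emph{totally trusted} if, whenever it estimates a quantity to be at least $t$, that quantity is at least $t$ on average. It has \emph{Value} if no decision maker who follows it does worse than with the best fixed action. Dorst, Levinstein, Salow, Husic and Fitelson proved that the two accounts coincide for an expert who forecasts the entire state of a finite world. They conjectured the same for an expert on a single question.
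In this work, we settle both the infinite and the single-question case, and we restate Total Trust as calibration of binary properties.
For forecasts of the entire state, the equivalence holds on every probability space, for finite menus of bounded options. The trusted forecasts are Bayesian posteriors passed through a Markov semigroup for an exponential time.
For a question with $K\ge3$ answers, the conjecture is false. A forecast can be safe for all decisions with at most $m$ options and still cause regret arbitrarily close to $1-1/(K-1)$, which is optimal up to $O(K^{-2})$. No family of proper losses of finite pseudo-dimension controls this regret, which answers a question of Kleinberg, Paes Leme, Schneider and Teng on U-calibration.
Finally, we repair the conjecture: a forecast has Value exactly if it is, in law, the marginal of a totally trusted forecast of the entire state.
\end{abstract}

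\section{Introduction}

Whoever consults a forecaster has to decide how far to defer. The classical standard is the reflection principle \cite{vanfraassen}, known in statistics as calibration: given the forecast $p$, the outcome has distribution $p$. This standard excludes many useful forecasters, for instance one who always leans towards the truth but is underconfident.

Dorst et al.\ \cite{ddb} studied two weaker accounts. (a) \emph{Total Trust:} Given that the expert's estimate of a quantity is at least $t$, our own estimate is at least $t$. (b) \emph{Value:} In every decision problem, we would rather let the expert choose than commit to an option. Their main theorem states that (a) and (b) are equivalent. It has since served as a starting point for the theory of delegation to AI systems \cite{herrmann}.

The theorem has two restrictions. There are finitely many states, and the expert forecasts the entire state, including its own opinions. Ordinary forecasts meet neither. They have a continuum of possible values, and they concern one question, such as tomorrow's weather. This leads to our main question: \textbf{When does trust in a forecast justify acting on it?}

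Both restrictions have left open problems. Weatherson \cite{weatherson} showed that the equivalence can fail with infinitely many states, by means of infinite menus of options with unbounded stakes. This leaves open whether infinitely many states suffice to break it. For the second restriction, Dorst et al.\ \cite[Section 5]{ddb} define both accounts relative to a question and conjecture that they remain equivalent. Learning theory has met a form of the same problem. Value relative to a question is the absence of U-calibration error \cite{klst}. For binary outcomes, a one-parameter family of two-option problems controls this error. Kleinberg et al.\ \cite[Section 5.3]{klst} ask whether some nice, e.g., low-parameter, family of losses does so for more outcomes.

Our language of self-realization comes from Derr, Finocchiaro and Williamson \cite{dfw}. They read the reflection principle as self-realization of a forecast and extend it to \emph{properties} of the forecast, such as the best option in a decision problem. They identify self-realization with the absence of swap regret, separate it from the estimation of the Bayes risk, and ask which guarantees coarser properties inherit. In this language, Total Trust is self-realization of the binary elicitable properties. Our positive results come from a resolvent inequality for the forecasted Bayes risk, and our counterexamples from the convexity of level sets.

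We obtain the following results.
\begin{enumerate}
\item For forecasts of the entire state, Total Trust and Value are equivalent on every probability space (Proposition~\ref{p:global}). This extends to countable menus with an integrable envelope, and neither condition can be dropped (Appendix~\ref{a:menus}). We also describe all totally trusted forecasts of this kind (Proposition~\ref{p:semigroup}).
\item The conjecture of Dorst et al.\ fails for three answers. There, Value for $m$ options never implies Value for $m+1$ options (Proposition~\ref{p:hierarchy}). With $K$ answers, the largest regret compatible with Total Trust is $1-1/K+O(K^{-2})$ (Proposition~\ref{p:size}).
\item The question of Kleinberg et al.\ has a negative answer for every $K\ge3$ and every family of finite pseudo-dimension (Proposition~\ref{p:family}).
\item Value is exactly what a question inherits from Total Trust about the entire state (Proposition~\ref{p:inherit}).
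\item Total Trust relative to a question is coNP-complete to decide, although Value can be decided in polynomial time (Proposition~\ref{p:hard}).
\end{enumerate}

Value for Bayesian experts goes back to Good \cite{good}, and for nested evidence to Geanakoplos \cite{geanakoplos}. Morris and Shin \cite{morrisshin} characterize the beliefs which make a finite experiment valuable in all decision problems. Proposition~\ref{p:inherit} gives a different characterization and needs no finiteness. Kleinberg et al.\ \cite{klst} prove two barriers for their question: calibration of each outcome separately is insufficient, and for $K\ge4$ no finite-parameter family generates all proper losses. Neither excludes a family which approximates the error. Rivkin, Okoroafor and Kim \cite{rok} use the richness of proper losses on three outcomes to show that omniprediction for them is unlearnable. Lemma~\ref{l:menu} is a richness statement of the same kind. Our operator argument follows the pattern of the generation theorems of Lumer and Phillips \cite{lumer,phillips}.

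\section{A Motivating Example}\label{s:example}

A service forecasts snow, rain and sun. There are six equally likely days, and the forecasts are proportional to the following weights.
\begin{center}
\begin{tabular}{l|cccccc}
Day&1&2&3&4&5&6\\\hline
Forecast&$(1,9,9)$&$(2,9,9)$&$(3,9,9)$&$(1,0,0)$&$(0,1,0)$&$(0,0,1)$\\
Outcome&rain&sun&rain&snow&rain&sun
\end{tabular}
\end{center}
The first three weight vectors lie on a line. Hence a customer who accepts a fixed bet whenever the forecast deems it at least fair changes her decision at most once across those days. What she can lose there, she recovers on the last three days. The forecast is totally trusted, as Lemma~\ref{l:cyclic} confirms.

Another customer has three options, with loss vectors
\[
a_1=(36,100,0),\qquad a_2=(18,0,103),\qquad a_3=(0,108,0).
\]
Their inner products with the weights are $(936,945,972)$ on day 1, $(972,963,972)$ on day 2 and $(1008,981,972)$ on day 3. So she takes $a_t$ on day $t\le3$, and loses nothing on the other days. Her total loss is $311$. Taking $a_2$ on all six days costs $224$. The forecast does not have Value.

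The service is trusted only about the weather. We will see that no such example exists, however many days there are, if it is trusted about everything.

\section{Formal Setup}

\paragraph{Forecasts and Frames}
Let $(\Omega,\Sigma,\pi)$ be any probability space, $\Y$ a measurable space and $Y\colon\Omega\to\Y$ the outcome. Expectations refer to $\pi$, and $\ind{\cdot}$ denotes an indicator. A \emph{forecast} is a Markov kernel $f$ from $\Omega$ to $\Y$. For bounded measurable $a\colon\Y\to\mathbb R$ we write
\[
\ip ap=\int a\,dp,\qquad Ta(\omega)=\ip a{f(\omega)}.
\]
The estimates $Ta$ generate a $\sigma$-algebra $\G$, the information contained in $f$. The forecast is \emph{calibrated} if $\E[a(Y)\mid\G]=Ta$ for all $a$.

If $\Y=\Omega$ and $Y$ is the identity, the forecast is called a \emph{frame} and is denoted $P$. A frame and a \emph{question}, i.e., a measurable map $Y$ on $\Omega$, \emph{induce} the forecast which sends $\omega$ to the law of $Y$ under $P(\omega)$. The question-relative accounts of \cite{ddb} are the definitions below, applied to the induced forecast. If $\Omega$ is finite and $Y$ is onto, every forecast is induced by a frame: spread the probability of $y$ evenly over $Y^{-1}(y)$.

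\paragraph{Menus and Properties}
A \emph{menu} is a finite list of bounded measurable losses $a_1,\dots,a_m\colon\Y\to\mathbb R$, its \emph{options}. It \emph{elicits} every measurable property $\Phi\colon\Delta(\Y)\to\{1,\dots,m\}$ with $\Phi(p)\in\arg\min_j\ip{a_j}p$. The property is \emph{ordered} if it always takes the least minimizer. We call $\sigma=\Phi\circ f$ a \emph{best response}. Equivalently, $\sigma$ is a $\G$-measurable minimizer of $j\mapsto Ta_j$. Its \emph{regret} is
\[
\E[a_\sigma(Y)]-\min_j\E[a_j(Y)].
\]

\begin{definition}[Total Trust \cite{ddb}]
A forecast is \emph{totally trusted} if, for all bounded measurable $a$,
\begin{equation}\label{e:trust}
\E\big[a(Y)\ind{Ta\ge0}\big]\ge0 .
\end{equation}
\end{definition}
Replacing $a$ by $a-t$ gives the usual form $\E[a(Y)\mid Ta\ge t]\ge t$, with no requirement on null events. Shifting $a$ by a constant that tends to zero shows that \eqref{e:trust} is equivalent to its version with $\ind{Ta>0}$. We use both versions, for $a$ and for $-a$.

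\begin{definition}[Value \cite{ddb}]
A forecast has \emph{$m$-Value} if every best response to every menu of at most $m$ options has regret at most $0$. It has \emph{Value} if it has $m$-Value for all $m$.
\end{definition}
Calibration implies Value, since then $\E[a_\sigma(Y)]=\E[\min_jTa_j]\le\E[a_i(Y)]$ for each $i$. Further, $2$-Value implies Total Trust: take the menu $(0,-a)$ and choose $-a$ whenever $Ta\ge0$.

\section{Total Trust as Self-Realization}

We use property calibration \cite{noarovroth} in the swap regret form of \cite{dfw}, which accommodates ties.

\begin{definition}[$\Phi$-Calibration]
Let a menu elicit $\Phi$. The forecast $f$ is \emph{$\Phi$-calibrated} if $\E[(a_j-a_i)(Y)\ind{\Phi\circ f=j}]\le0$ for all options $i,j$.
\end{definition}

\begin{proposition}[Self-Realization with Two and Three Options]\label{p:self}
A forecast is totally trusted if and only if it is $\Phi$-calibrated for the ordered properties of all two-option menus. A forecast with finitely many values is calibrated if and only if it is $\Phi$-calibrated for the ordered properties of all three-option menus.
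\end{proposition}
\begin{proof}
For two options and $a=a_2-a_1$, the conditions are $\E[a(Y)\ind{Ta\ge0}]\ge0$ and $\E[a(Y)\ind{Ta<0}]\le0$. This proves the first claim.

Calibration implies $\Phi$-calibration by conditioning on $\G$. Conversely, fix a value $p$ of $f$. A real vector space is not a finite union of proper subspaces, so there is a bounded $x$ with $\ip xp=0$ and $\ip xq\ne0$ for all other values $q$. Let $\ip zp=0$. For large $C$, the ordered property of the menu $(0,z+Cx,z-Cx)$ takes the first option exactly on $\{f=p\}$. Adding its two conditions gives $\E[z(Y)\ind{f=p}]\ge0$. The same holds for $-z$, so $f$ is calibrated.
\end{proof}

Value thus lies between self-realization for two options and for three. On binary outcomes it coincides with the former. This is a consequence of Schervish's decomposition \cite{schervish} (cf.\ \cite{klst}). We include the argument to cover ties.

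\begin{proposition}[Total Trust Implies Value for Binary Outcomes]\label{p:binary}
If $\Y=\{0,1\}$, every totally trusted forecast has Value.
\end{proposition}
\begin{proof}
Identify a distribution with its mean $p$, and let $a^p=a_{\Phi(p)}$. The map $p\mapsto a^p$ is a step function with finitely many jumps, and the slope $a^p(1)-a^p(0)$ is non-increasing. The two vectors at a jump located at $t$ have the same expectation under $t$. So the jump is $y\mapsto c(t-y)$ with $c\ge0$. Put $q=\E[Y]$. As a function of $(p,y)$, the difference $a^p(y)-a^q(y)$ is then a non-negative combination of terms $(t-y)\ind{p\ge t}$, $(y-t)\ind{p\le t}$ and their strict versions. Each has non-positive expectation by Total Trust. Finally, $a^q$ is a best fixed option.
\end{proof}

\section{Deference About Everything}

On a frame, an estimate $Ta$ is again a function of the outcome. Hence $T$ is an operator on a single space, and we can solve equations with it.

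\subsection{Total Trust Is Equivalent to Value}

The key observation is a maximum principle. Suppose $Ta+\eps a\ge0$ with $\eps>0$. Then $a>0$ wherever $Ta<0$, and Total Trust forces this event to be null. Lemma~\ref{l:resolvent} derives from this that $J_\eps=T(T+\eps I)^{-1}$ exists on $L^\infty(\pi)$ and satisfies
\begin{align}
&g\ge0\ \Longrightarrow\ J_\eps g\ge0\ \text{ and }\ \E[J_\eps g]\le\E[g],\label{e:pos}\\
&T-J_\eps T=\eps J_\eps,\label{e:id}\\
&J_\eps g\to\E[g\mid\G]\ \text{ in }L^1\text{ as }\eps\downarrow0.\label{e:conv}
\end{align}
We apply these facts to the forecasted Bayes risk.

\begin{proposition}[Total Trust Is Equivalent to Value on Every Frame]\label{p:global}
A frame on an arbitrary probability space is totally trusted if and only if it has Value.
\end{proposition}
\begin{proof}
We have seen that Value implies Total Trust. Assume Total Trust, and fix a menu, a best response $\sigma$ and an option $i$. Put $b_j=a_j-a_i$. The forecasted Bayes risk $h=\min_jTb_j$ is non-positive because $b_i=0$. By \eqref{e:id} and positivity,
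\[
\eps J_\eps b_j=Tb_j-J_\eps Tb_j\le Tb_j-J_\eps h .
\]
On $\{\sigma=j\}$ we have $Tb_j=h$. Therefore
\[
\eps\sum_j\E\big[\ind{\sigma=j}J_\eps b_j\big]\le\E[h-J_\eps h]\le0,
\]
where the last step is \eqref{e:pos} for $g=-h$. Divide by $\eps$ and let $\eps\downarrow0$. By \eqref{e:conv} and the $\G$-measurability of $\sigma$, the sum tends to $\E[b_\sigma]$. Hence $\E[a_\sigma]\le\E[a_i]$.
\end{proof}

\subsection{Trusted Frames Are Diffused Posteriors}

Dorst et al.\ characterize finite trusted frames as ``modestly informed'': each opinion of the expert is an average of its fully informed version and the expert's other possible opinions. The general form of this condition is dynamic. One starts from the calibrated posterior and lets it diffuse for a time with exponential law.

\begin{proposition}[Representation of Totally Trusted Frames]\label{p:semigroup}
A frame is totally trusted if and only if there is a strongly continuous semigroup $(S_t)_{t\ge0}$ of positive operators on $L^1(\Omega,\G,\pi)$, with $S_t1=1$ and $\E[S_tg]\le e^t\E[g]$ for $g\ge0$, such that for all bounded $a$,
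\[
Ta=\int_0^\infty e^{-t}\,S_t\,\E[a\mid\G]\,dt\qquad\text{almost surely.}
\]
\end{proposition}
\begin{proof}
Assume Total Trust. For $\lambda>0$ put $R_\lambda=\lambda^{-1}J_{1/\lambda}=T(I+\lambda T)^{-1}$. Then $R_\lambda-R_\mu=(\mu-\lambda)R_\lambda R_\mu$. By \eqref{e:pos} and \eqref{e:conv}, the operators $\lambda R_\lambda$ extend to positive contractions on $L^1(\G)$ which converge strongly to $I$ as $\lambda\to\infty$. By the Hille--Yosida theorem for pseudo-resolvents \cite[Sections II.3, III.4 and VI.1]{engelnagel}, any such family has the form $R_\lambda=\int_0^\infty e^{-\lambda t}U_t\,dt$ for a strongly continuous semigroup of positive contractions $U_t$. From $R_\lambda1=1/(1+\lambda)$ we get $U_t1=e^{-t}$. Put $S_t=e^tU_t$. For $g=\E[a\mid\G]$ we have $|S_tg|\le\|a\|_\infty$. Letting $\lambda\downarrow0$ thus gives $Tg=\int_0^\infty e^{-t}S_tg\,dt$, and $Tg=Ta$ by Lemma~\ref{l:resolvent}.

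Conversely, put $U_t=e^{-t}S_t$, $g=\E[a\mid\G]$ and $h=Ta$. Then $h-U_sh=\int_0^sU_tg\,dt$, so $(h-U_sh)/s\to g$ in $L^1$ as $s\downarrow0$. Moreover,
\[
\E\big[(h-U_sh)\ind{h\ge0}\big]\ge\E[h^+]-\E[U_sh^+]\ge0 .
\]
Hence $\E[a\ind{h\ge0}]=\E[g\ind{h\ge0}]\ge0$.
\end{proof}

\section{Deference About a Question}

We now generalize the example of Section~\ref{s:example}. Let $\Y=\{0,\dots,k\}$ with $k=K-1\ge2$, and let $e_y$ be the unit vectors of $\mathbb R^\Y$. For $t=1,\dots,n$ put
\[
v_t=(t/n^2,1,\dots,1).
\]

\begin{definition}[Cyclic Forecast]
Fix $n\ge2$, positive integers $c_1,\dots,c_k$, $c_0=1$ and $\eta\ge0$. The \emph{cyclic forecast} has the following equally likely states. The \emph{noisy} state $t\in\{1,\dots,n\}$ has the outcome $y_t\in\{1,\dots,k\}$ with $y_t\equiv t\pmod k$ and a forecast proportional to $v_t+\eta e_{y_t}$. For each $y\in\Y$ there are $c_y$ \emph{exact} states with outcome $y$ and forecast $e_y$.
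\end{definition}

The level sets of an ordered property are convex, so a small menu can switch only a few times along the line $(v_t)$. The exact states pay for these switches (Lemma~\ref{l:cyclic}). A menu of $n$ options can switch at every step, and can be wrong each time (Lemma~\ref{l:menu}).

\subsection{Total Trust Does Not Imply Value}

\begin{proposition}[Every Additional Option Matters]\label{p:hierarchy}
For every $m\ge2$ there is a forecast with three outcomes and $2m+2$ states which has $m$-Value, and hence is totally trusted, but does not have $(m+1)$-Value. The failure occurs for every way of breaking ties.
\end{proposition}
\begin{proof}
Take the cyclic forecast with $k=2$, $n=m+1$, $c_1=\lfloor m/2\rfloor$, $c_2=\lceil m/2\rceil$ and small $\eta>0$. It has $m$-Value by Lemma~\ref{l:cyclic}. The outcomes $1$ and $2$ occupy $2m+1$ states, so one of them occupies at most $m$. Lemma~\ref{l:menu} gives a menu of $m+1$ options with regret at least $(1-\kappa)/(2m+2)-\kappa$. This is positive for small $\kappa$.
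\end{proof}

The regret can be almost as large as the range of the loss. Let $\rho(K,m)$ be the supremum of the regret over all forecasts on $K$ outcomes with $m$-Value, all menus with losses in $[0,1]$ and all best responses.

\begin{proposition}[The Cost of Acting on a Trusted Forecast]\label{p:size}
For all $K\ge3$ and $m\ge2$,
\[
1-\frac1{K-1}\ \le\ \rho(K,m)\ \le\ e^{-1/K}.
\]
The upper bound holds for all totally trusted forecasts.
\end{proposition}
\begin{proof}
For the lower bound take $c_1=\dots=c_k=m$, let $k$ divide $n$, and let $\eta>0$ be small. The cyclic forecast has $m$-Value by Lemma~\ref{l:cyclic}. Lemma~\ref{l:menu} gives regret at least
\[
(1-\kappa)\frac{n-n/k-m}{n+km+1}-\kappa .
\]
Let $n\to\infty$ and $\kappa\to0$.

For the upper bound let $a_1$ be a best fixed option and $x=K\,\E[a_1(Y)]$. For $s\in(0,1]$ put $H_y=\{T(a_1-se_y)\ge0\}$. If $a_\sigma(y)\ge s$, then $s\,Te_y\le\min_jTa_j\le Ta_1$, so $H_y$ occurs. Total Trust gives
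\[
s\,\pi(Y=y,\,H_y)\le\E[a_1(Y)\ind{H_y}]\le x/K .
\]
Summing over $y$ yields $\pi(a_\sigma(Y)\ge s)\le x/s$. If $x\ge1$, the regret is at most $1-1/K\le e^{-1/K}$. Otherwise it is at most
\[
\int_0^1\min(1,x/s)\,ds-\frac xK=x+x\log\frac1x-\frac xK .
\]
The right side is largest at $x=e^{-1/K}$, where it equals $e^{-1/K}$.
\end{proof}

\subsection{No Small Family of Losses Certifies Value}

One might hope to replace the small menus by better test problems. A loss $\ell\colon\Y\times\Delta(\Y)\to[0,1]$ is \emph{proper} if $\ell(p,p)\le\ell(p,q)$ for all $p,q$, where $\ell(p,q)=\ip{\ell(\cdot,q)}p$. On a sequence of forecasts $p_t$ and outcomes $y_t$ with empirical distribution $q$, its regret is $\frac1n\sum_t\ell(y_t,p_t)-\ell(q,q)$. The supremum over proper losses is the U-calibration error of \cite{klst}, up to normalization. Every menu with losses in $[0,1]$ defines the proper loss $\ell(y,p)=a_{\Phi(p)}(y)$, with the same regret.

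A ``low-parameter'' family needs some regularity, since one real parameter can encode all menus. We ask for finite pseudo-dimension, i.e., the subgraphs of the losses form a VC class. This covers every family defined by a fixed semialgebraic formula with finitely many real parameters, including the V-shaped losses of \cite{klst}.

\begin{proposition}[No Representative Family Beyond Two Outcomes]\label{p:family}
Let $K\ge3$ and let $\mathcal L$ be a family of proper losses of pseudo-dimension $d<\infty$. There is a constant $C=C(d,K)$ with the following property. For every $n\ge2$ there is a sequence of length $n$ on which all $\ell\in\mathcal L$ have regret at most $C/\sqrt n$, while some proper loss has regret at least $1-1/(K-1)-C/\sqrt n$.
\end{proposition}
\begin{proof}
Let $p_t$ be proportional to $v_t$, and draw the $y_t$ independently from the uniform distribution $u$ on $\{1,\dots,k\}$. Put
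\[
\delta=\|q-u\|_{\mathrm{TV}}+\sup_{\ell\in\mathcal L}\Big|\frac1n\sum_t\big(\ell(y_t,p_t)-\ell(u,p_t)\big)\Big| .
\]
For independent observations and a uniformly bounded class of pseudo-dimension $d$, the expected uniform deviation of averages from their means is $O_d(n^{-1/2})$ \cite{pollard}. Also $\E\|q-u\|_{\mathrm{TV}}\le\sqrt{k/n}$. Fix a sequence with $\delta=O_{d,K}(n^{-1/2})$.

We have $\|p_t-u\|_{\mathrm{TV}}\le1/n$, so properness gives
\[
\ell(u,p_t)\le\ell(p_t,p_t)+\tfrac1n\le\ell(p_t,q)+\tfrac1n\le\ell(q,q)+\|q-u\|_{\mathrm{TV}}+\tfrac2n .
\]
Hence every $\ell\in\mathcal L$ has regret at most $\delta+2/n$. Lemma~\ref{l:menu} with $\eta=0$ and $\kappa=1/n$ gives a menu with regret at least $1-q(y_1)-2/n\ge1-1/k-\delta-2/n$.
\end{proof}

\subsection{Value Is Inherited Total Trust}

The forecasts above are induced by frames, but by Proposition~\ref{p:global} none of those frames is totally trusted. This is the only obstruction to Value. We state the result for compact metric $\Y$, which covers all standard Borel spaces up to Borel isomorphism.

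\begin{proposition}[Value Is Inherited Total Trust]\label{p:inherit}
Let $\Y$ be a compact metric space. A forecast $f$ of $Y$ has Value if and only if some totally trusted frame and some question $Y'$ on it induce a forecast $f'$ such that $(f',Y')$ has the law of $(f,Y)$.
\end{proposition}
\begin{proof}
A best response of $f'$ to a menu $(a_j)$ is a best response of the frame to $(a_j\circ Y')$. So $f'$ has Value by Proposition~\ref{p:global}. As Value depends only on the joint law, so does $f$.

Conversely, let $f$ have Value. Give $\Delta(\Y)$ the weak topology. Let $\mu$ be the law of $(f,Y)$ on the compact metric space $Z=\Delta(\Y)\times\Y$, with marginals $\nu$ and $q$. Fix $\eps>0$ and put $r(p,y)=(p+\eps\delta_y)/(1+\eps)$.

\emph{Step 1: a coupling.} Let $\Theta(p)=\min_j\ip{a_j}p$ be the Bayes risk of a menu of continuous options. Then $(1+\eps)\Theta(r(f,Y))\le\Theta(f)+\eps a_\sigma(Y)$, and Value gives
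\[
(1+\eps)\int\Theta\circ r\,d\mu\le\int\Theta\,d\nu+\eps\,\Theta(q).
\]
By the Hahn--Banach and Dini theorems, such $\Theta$ are uniformly dense in the continuous concave functions. So $\nu_0=(\nu+\eps\delta_q)/(1+\eps)$ precedes the $\mu$-law $\nu_1$ of $r$ in the convex order. On a compact convex metrizable set, this implies that $\nu_0D=\nu_1$ for a Markov kernel $D$ such that $D(p)$ has barycenter $p$ \cite{cfm,strassen}. Compose $D$ with the conditional law of $z\sim\mu$ given $r(z)$. The result is a kernel $M$ from $\Delta(\Y)$ to $Z$ with $\nu_0M=\mu$ and $\int r\,dM(p)=p$ for $\nu_0$-almost all $p$. Regard $M$ as a kernel on $Z$ which ignores $y$. Then $\mu M\le(1+\eps)\mu$. In particular, $M$ acts on $L^\infty(\mu)$.

\emph{Step 2: an approximate frame.} On $(Z,\mu)$ consider the frame
\[
P_\eps=\sum_{i\ge0}\eps(1+\eps)^{-i-1}M^i,\qquad\text{with operator}\qquad T_\eps=\eps\big((1+\eps)I-M\big)^{-1}.
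\]
If $h=T_\eps a$, then $\eps a=(1+\eps)h-Mh$, and hence
\[
\eps\int a\ind{h\ge0}\,d\mu\ge(1+\eps)\int h^+d\mu-\int Mh^+d\mu\ge0 .
\]
So $P_\eps$ is totally trusted. For $\varphi\in C(\Y)$, put $g(p,y)=\varphi(y)$ and $h=\ip\varphi r$. Almost everywhere $Mh=\ip\varphi p$, so $(1+\eps)h-Mh=\eps g$. Thus $T_\eps g=\ip\varphi r$, which tends to $\ip\varphi p$ in $L^1(\mu)$ as $\eps\downarrow0$.

\emph{Step 3: the limit.} Apply Lemma~\ref{l:limit} to the frames $P_{1/n}$. It gives a totally trusted frame with operator $T'$, and a pair $(p',Y')$ of law $\mu$, such that $T'(\varphi\circ Y')=\ip\varphi{p'}$ almost surely for each $\varphi\in C(\Y)$. A countable dense set of $\varphi$ shows that $f'=p'$ almost surely.
\end{proof}

\section{What about verification?}

Total Trust involves only two options at a time, so it may seem the easier account to check. Unless $\mathrm P=\mathrm{NP}$, the opposite is true. Suppose that $K$ and a finite list of states, with their outcomes, rational probabilities and rational forecasts, are given as input. The linear program below is essentially that of \cite{klst}. Hardness results for other multiclass calibration notions appear in \cite{ghr}.

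\begin{proposition}[Total Trust Is Hard to Verify]\label{p:hard}
Value can be decided in polynomial time. Total Trust is coNP-complete.
\end{proposition}
\begin{proof}
Introduce a vector $b_p\in[-1,1]^K$ for each forecast value $p$. Maximize $\E[b_f(Y)]$ subject to $\ip{b_p}p\le0$ and $\ip{b_p}p\le\ip{b_{p'}}p$ for all values $p,p'$. Value holds exactly if the maximum is $0$. A violation of Total Trust is certified by the set $\{Ta\ge0\}$, from which a linear program recovers a suitable $a$. So Total Trust is in coNP.

For hardness we reduce from the NP-complete problem whether a graph $(V,E)$ has a cut of at least $c$ edges \cite{gjs}. Let $\Y=V\cup\{s,t\}$ and $L=|E|+1$. Define symmetric weights $w_{ij}$ by collecting terms in
\begin{align*}
Q(a)=\sum_{i<j}w_{ij}|a_i-a_j|={}&(c-\tfrac12)|a_s-a_t|-\sum_{ij\in E}|a_i-a_j|\\
&+L\sum_{i\in V}\big(|a_s-a_i|+|a_i-a_t|-|a_s-a_t|\big),
\end{align*}
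where subscripts now denote coordinates. Let $a$ be a non-constant indicator. If it separates $s$ from $t$, then $Q(a)$ is $c-\frac12$ minus the size of the cut it induces on $V$. Otherwise $Q(a)\ge2L-|E|\ge\frac12$. So if there is a cut of size at least $c$, some $a$ has $Q(a)<0$. If there is none, integration over superlevel sets gives $Q(a)\ge\frac12\operatorname{osc}(a)$ for all real $a$, where $\operatorname{osc}(a)=\max a-\min a$.

Put $W=\sum_{i<j}|w_{ij}|$, $\eta=1/(2W)$ and $d_{ij}=(e_i-e_j)/K$, and let $u$ be uniform on $\Y$. Draw an ordered pair $(i,j)$ with probability $|w_{ij}|/(2W)$. If $w_{ij}>0$, forecast $u+d_{ij}$ and draw $Y$ from it. If $w_{ij}<0$, forecast $u+\eta d_{ij}$ and draw $Y$ from $u-d_{ij}$. This instance has polynomial size. Write $x=\ip au$ and $\theta_{ij}=|a_i-a_j|/K$. Then $2W\,\E[a(Y)\ind{Ta\ge0}]=\sum_{i<j}|w_{ij}|\gamma_{ij}$, where
\[
\gamma_{ij}=\begin{cases}
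x+\max(|x|,\theta_{ij})&\text{if }w_{ij}>0,\\
x-\theta_{ij}&\text{if }w_{ij}<0\text{ and }-\eta\theta_{ij}\le x<\eta\theta_{ij},\\
x+|x|&\text{otherwise.}
\end{cases}
\]
For $x=0$ the sum is $Q(a)/K$. Since $Q$ is invariant under adding constants, a cut of size at least $c$ refutes Total Trust.

Suppose there is no such cut. If the second case never occurs, all $\gamma_{ij}$ are non-negative. If it occurs, then $|x|\le\eta\operatorname{osc}(a)/K$. As $\gamma_{ij}\ge x+\operatorname{sign}(w_{ij})\theta_{ij}$ in all cases, the sum is at least $Wx+Q(a)/K\ge0$. So Total Trust holds.
\end{proof}

\section{Conclusion}

Whether trust justifies action depends on what the forecast is about (Table~\ref{t:summary}). For a binary question, and for the entire state of any probability space, self-realization of binary properties protects every decision maker with a finite menu. For a question with three or more answers, it does not.

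For a practitioner, this limits what an audit can show. A multiclass forecast that passes all tests with a bounded number of options may still be harmful to a user with more options. Propositions~\ref{p:global} and~\ref{p:inherit} identify the missing tests: they are bets whose payoff depends on more of the state than the outcome, such as the forecast itself. The exact value of $\rho(K,m)$ remains open. For three outcomes it lies between $1/2$ and $e^{-1/3}$.

\begin{table}[ht]
\centering
\begin{tabular}{l|ll}
\textbf{Subject of the Forecast}&Largest Regret under Total Trust&Reference\\\hline
Question with $2$ answers&$0$&Proposition~\ref{p:binary}\\
Question with $K\ge3$ answers&in $[1-\frac1{K-1},\,e^{-1/K}]$&Proposition~\ref{p:size}\\
Entire state, finite space&$0$&\cite{ddb}\\
Entire state, arbitrary space&$0$&Proposition~\ref{p:global}
\end{tabular}
\caption{Regret of acting on a totally trusted forecast, for losses in $[0,1]$.}\label{t:summary}
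\end{table}

\appendix

\section{Countable Menus and Unbounded Losses}\label{a:menus}

\begin{proposition}[Value for Dominated Countable Menus]
On a totally trusted frame, let $a_1,a_2,\dots$ be measurable losses. Assume that $\bar a=\sup_j|a_j|$ is $\pi$-integrable and that each $a_j$ is $P(\omega)$-integrable for almost all $\omega$. If $\sigma$ is $\G$-measurable and minimizes $j\mapsto Ta_j$ almost surely, then $\E[a_\sigma]\le\E[a_i]$ for all $i$.
\end{proposition}
\begin{proof}
Fix $N\ge i$ and $\eps,\eta>0$. For $j\le N$ let $z_j$ be a bounded version of $(T+\eps I)^{-1}\ind{\sigma=j}$. Let $G$ be the event that $\sigma\le N$ and $\sigma$ is the unique maximizer of $j\mapsto Tz_j$. By \eqref{e:conv}, $Tz_j\to\ind{\sigma=j}$ in $L^1$, so $\pi(G)\to\pi(\sigma\le N)$ as $\eps\downarrow0$.

Let $a_j^r$ be $a_j$ truncated to $[-r,r]$, and let $\sigma_r$ be a best response to the menu $(a_j^r-\eta z_j)_{j\le N}$. Proposition~\ref{p:global} gives $\E[a^r_{\sigma_r}-a^r_i]\le2\eta\max_j\|z_j\|_\infty$. Almost surely $Ta_j^r\to Ta_j$ as $r\to\infty$, so on $G$ we eventually have $\sigma_r=\sigma$. By dominated convergence,
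\[
\E[(a_\sigma-a_i)\ind G]\le2\,\E[\bar a\ind{G^c}]+2\eta\max_j\|z_j\|_\infty .
\]
Let $\eta\downarrow0$, then $\eps\downarrow0$, then $N\to\infty$.
\end{proof}

\begin{example}[The Envelope Is Needed, After Weatherson \cite{weatherson}]
Let $\pi(n)=2^{-n}$ for $n\ge1$ and $P(n)=\pi(\cdot\mid\{n,n+1,\dots\})$. For $h=Ta$ we have $a(n)=2h(n)-h(n+1)$. Thus $\E[a\ind{h\ge0}]\ge\sum_n2^{-n}(2h^+(n)-h^+(n+1))=h^+(1)$, and the frame is totally trusted. For the options $a_j(n)=-2^j\ind{n>j}$, the choice $\sigma(n)=n$ is a best response. Its loss is $0$, while $\E[a_j]=-1$ for every $j$.
\end{example}

\begin{example}[Countability Is Needed]
Let $\pi$ be uniform on $(0,1]$ and $P(\omega)$ uniform on $(0,\omega]$. With $A(\omega)=\int_0^\omega a$ we have $\E[a\ind{Ta>0}]=\int_0^1A'\ind{A>0}=A(1)^+$, so the frame is totally trusted. For the options $a_x(\omega)=\ind{\omega=x}$, the choice $\sigma(\omega)=\omega$ is a best response. Its loss is $1$, while $\E[a_x]=0$ for every $x$.
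\end{example}

\section{Proofs and Lemmas}

\begin{lemma}[Resolvent of a Trusted Frame]\label{l:resolvent}
On a totally trusted frame, $T$ is a positive operator of norm $1$ on $L^\infty(\pi)$, and $Ta=T\,\E[a\mid\G]$. For every $\eps>0$ the operator $T+\eps I$ is invertible, and $J_\eps=T(T+\eps I)^{-1}$ satisfies \eqref{e:pos}, \eqref{e:id} and \eqref{e:conv}.
\end{lemma}
\begin{proof}
\emph{Step 1.} Suppose $\E[a\mid\G]=0$. For $t>0$, Total Trust gives
\[
0\le\E[(a-t)\ind{Ta\ge t}]=-t\,\pi(Ta\ge t).
\]
The same holds for $-a$, so $Ta=0$ almost surely. Hence $T$ respects null sets and $Ta=T\,\E[a\mid\G]$ for all bounded $a$. It is positive and $T1=1$, so its norm is $1$.

\emph{Step 2.} Suppose $g=Ta+\eps a\ge0$. Then $a>0$ on $\{Ta<0\}$, while $\E[a\ind{Ta<0}]\le0$ by Total Trust. So $Ta\ge0$ almost surely. Now \eqref{e:trust} reads $\E[a]\ge0$, and therefore $\E[Ta]\le\E[g]$.

\emph{Step 3.} For any bounded $a$, let $c=\|Ta+\eps a\|_\infty$. Step 2, applied to $c/(1+\eps)\pm a$, gives $\|Ta\|_\infty\le c$. Hence $\eps\|a\|_\infty\le2c$. So whenever $T+\eps I$ is invertible, its inverse has norm at most $2/\eps$. A Neumann series then inverts $T+\eps'I$ for all $\eps'\in(\eps/2,\eps]$. Since $T+\eps I$ is invertible for $\eps>1$, it is invertible for all $\eps>0$. Step 2 now gives \eqref{e:pos}. The identity $I-J_\eps=\eps(T+\eps I)^{-1}$ gives \eqref{e:id}.

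\emph{Step 4.} By \eqref{e:pos}, $J_\eps$ extends to a positive contraction on $L^1$. Thus
\[
\mathcal V=\{g\in L^1: J_\eps g\to g\text{ in }L^1\text{ as }\eps\downarrow0\}
\]
is a closed subspace. By \eqref{e:id}, it contains every $Ta$, and so the constants. If $g\in\mathcal V$, then $J_\eps|g|\ge|J_\eps g|$ and
\[
\big\|J_\eps|g|-|J_\eps g|\big\|_1\le\|g\|_1-\|J_\eps g\|_1\to0 .
\]
So $|g|\in\mathcal V$, and $\mathcal V$ is a lattice. The events whose indicators lie in $\mathcal V$ therefore form a $\sigma$-algebra. It contains $\{Ta>t\}$, whose indicator is the limit of $\min(1,n(Ta-t)^+)$. Hence $L^1(\G)\subseteq\mathcal V$. Finally, $J_\eps=(T+\eps I)^{-1}T$ and Step 1 give $J_\eps g=J_\eps\E[g\mid\G]$. This proves \eqref{e:conv}.
\end{proof}

\begin{lemma}[Cyclic Forecasts Are Safe for Small Menus]\label{l:cyclic}
Let $m\ge2$. Suppose that $c_y\ge m$ for all $y\ge1$, or that $k=2$, $c_1\ge\lfloor m/2\rfloor$ and $c_2\ge\lceil m/2\rceil$. Then the cyclic forecast has $m$-Value if $\eta>0$, and it is totally trusted if $\eta=0$.
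\end{lemma}
\begin{proof}
Take a menu of at most $m$ options. Subtract a best fixed option from all of them, which gives options $b_j$, one of which is $0$. We show that the loss of a best response $\sigma$, summed over all states, is at most $0$. Put $B_y=-\min_jb_j(y)\ge0$. The exact states contribute $-\sum_yc_yB_y$.

Let $\tau(t)$ be the least minimizer of $j\mapsto\ip{b_j}{v_t}$. For $\eta>0$, adding the inequalities
\[
\ip{b_{\sigma(t)}-b_{\tau(t)}}{v_t+\eta e_{y_t}}\le0\qquad\text{and}\qquad\ip{b_{\tau(t)}-b_{\sigma(t)}}{v_t}\le0
\]
gives $b_{\sigma(t)}(y_t)\le b_{\tau(t)}(y_t)$. For $\eta=0$, Proposition~\ref{p:self} lets us assume $\sigma=\tau$ on the noisy states. In both cases it suffices to bound $\sum_tb_{\tau(t)}(y_t)$.

As $v_t$ is affine in $t$, the level sets of $\tau$ partition $\{1,\dots,n\}$ into at most $m$ intervals. If $b=b_{\tau(t)}$, then $\ip b{v_t}\le0$, and so
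\[
\sum_{y\ge1}b(y)\le\frac t{n^2}B_0\le\frac{B_0}n .
\]
Cut each interval into blocks of length $k$ and at most one shorter final block. A full block contributes at most $B_0/n$. A short block contributes at most $B_0/n$ plus the sum of $B_y$ over the outcomes $y\ge1$ which it misses. There are at most $n$ blocks. If $s_y$ short blocks miss $y$, then
\[
\sum_tb_{\tau(t)}(y_t)\le B_0+\sum_{y\ge1}s_yB_y .
\]
It remains to see that $s_y\le c_y$. In general $s_y\le m$. For $k=2$, the short blocks are the last elements of the intervals of odd length. From left to right their outcomes are $1,2,1,\dots$, so $s_2\le\lceil m/2\rceil$ and $s_1\le\lfloor m/2\rfloor$.
\end{proof}

\begin{lemma}[A Menu That Is Always Wrong]\label{l:menu}
Let $y_1,\dots,y_n\in\{1,\dots,k\}$ be arbitrary, $\kappa\in(0,1)$, and $\eta\ge0$ small enough in terms of $n$ and $\kappa$. Suppose there are $N$ equally likely states, of which $N_y$ have outcome $y$. Suppose that state $t\le n$ has outcome $y_t$ and a forecast proportional to $v_t+\eta e_{y_t}$. Then there is a menu of $n$ options with losses in $[0,1]$ for which every best response has regret at least $(1-\kappa)(n-\min_sN_{y_s})/N-\kappa$.
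\end{lemma}
\begin{proof}
For $s=1,\dots,n$ let $z_s(0)=1-s/n$ and $z_s(y)=s^2/(2kn^3)$ for $y\ge1$. Put $a_s=(1-\kappa)e_{y_s}+\kappa z_s$. Then
\[
\ip{a_s}{v_t}=1-\kappa+\kappa\Big(\frac t{n^2}+\frac{(s-t)^2-t^2}{2n^3}\Big).
\]
So for $\eta<\kappa/(2n^3)$, option $t$ is the unique minimizer in state $t$. The total loss of a best response is thus at least $(1-\kappa)n$. The total loss of the fixed option $s$ is at most $(1-\kappa)N_{y_s}+\kappa N$.
\end{proof}

\begin{lemma}[Limits of Trusted Frames]\label{l:limit}
Let $Z$ be a compact metric space with a Borel probability $\mu$, and let $T_n$ be the operators of totally trusted frames on $(Z,\mu)$. There are a totally trusted frame with operator $T'$ and a $Z$-valued variable $\zeta$ of law $\mu$ on it with the following property. If $g,h\in C(Z)$ and $T_ng\to h$ in $L^1(\mu)$, then $T'(g\circ\zeta)=h\circ\zeta$ almost surely.
\end{lemma}
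\begin{proof}
On $\mathbb N\times Z$, let $T$ act as $T_n$ on the $n$-th copy of $Z$, and put $\pi_n=\delta_n\otimes\mu$. Let $\mathcal A$ be the smallest uniformly closed algebra of bounded measurable functions on $\mathbb N\times Z$ which contains $C(Z)$ and is stable under $T$. It is separable and contains the constants. By Gelfand's theorem it is isomorphic to $C(\Omega')$ for a compact metric space $\Omega'$. The isomorphism respects order and composition with continuous real functions.

Under this isomorphism, $T$ becomes a positive operator $T'$ on $C(\Omega')$ with $T'1=1$. By the Riesz theorem, it comes from a Markov kernel $P$. The $\pi_n$ become probabilities on $\Omega'$, and a subsequence converges weakly to some $\pi'$. The inclusion of $C(Z)$ becomes composition with a continuous map $\zeta\colon\Omega'\to Z$, whose law under $\pi'$ is $\mu$. For $g,h$ as in the statement, the function $|Tg-h|$ lies in $\mathcal A$ and its $\pi_n$-integrals tend to $0$. So its $\pi'$-integral vanishes.

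It remains to check Total Trust. Let $\psi_i(x)=\min(1,ix^+)$, which is the average of $\ind{x\ge t}$ over $t\in(0,1/i)$. Total Trust gives $\int a\,\psi_i(Ta)\,d\pi_n\ge0$ for $a\in\mathcal A$. Hence $\int a\,\psi_i(T'a)\,d\pi'\ge0$ for $a\in C(\Omega')$. A bounded Borel function $a$ is the limit of uniformly bounded continuous $a_l$, almost everywhere for $\pi'+\pi'P$. Then $a_l\to a$ and $T'a_l\to T'a$ hold $\pi'$-almost surely, so the inequality extends to $a$. Letting $i\to\infty$ gives $\int a\ind{T'a>0}\,d\pi'\ge0$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{cfm} P.~Cartier, J.~M.~G. Fell and P.-A. Meyer. Comparaison des mesures port\'ees par un ensemble convexe compact. \emph{Bull. Soc. Math. France}, 92, 1964.
\bibitem{dfw} R.~Derr, J.~Finocchiaro and R.~C. Williamson. Three types of calibration with properties and their semantic and formal relationships. arXiv:2504.18395, 2025.
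\bibitem{ddb} K.~Dorst, B.~A. Levinstein, B.~Salow, B.~E. Husic and B.~Fitelson. Deference done better. \emph{Philosophical Perspectives}, 35, 2021.
\bibitem{engelnagel} K.-J. Engel and R.~Nagel. \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.
\bibitem{gjs} M.~R. Garey, D.~S. Johnson and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1, 1976.
\bibitem{geanakoplos} J.~Geanakoplos. Game theory without partitions, and applications to speculation and consensus. Cowles Foundation Discussion Paper 914, 1989.
\bibitem{good} I.~J. Good. On the principle of total evidence. \emph{British Journal for the Philosophy of Science}, 17, 1967.
\bibitem{ghr} P.~Gopalan, L.~Hu and G.~N. Rothblum. On computationally efficient multi-class calibration. \emph{COLT}, 2024.
\bibitem{herrmann} D.~A. Herrmann, A.~Chari, I.~Qian, S.~Sharvesh and B.~A. Levinstein. A decision-theoretic approach for managing misalignment. arXiv:2512.15584, 2025.
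\bibitem{klst} R.~Kleinberg, R.~Paes Leme, J.~Schneider and Y.~Teng. U-calibration: Forecasting for an unknown agent. \emph{COLT}, 2023. arXiv:2307.00168.
\bibitem{lumer} G.~Lumer and R.~S. Phillips. Dissipative operators in a Banach space. \emph{Pacific J. Math.}, 11, 1961.
\bibitem{morrisshin} S.~Morris and H.~S. Shin. The rationality and efficacy of decisions under uncertainty and the value of an experiment. \emph{Economic Theory}, 9, 1997.
\bibitem{noarovroth} G.~Noarov and A.~Roth. The scope of multicalibration: Characterizing multicalibration via property elicitation. arXiv:2302.08507, 2023.
\bibitem{phillips} R.~S. Phillips. Semi-groups of positive contraction operators. \emph{Czechoslovak Math. J.}, 12, 1962.
\bibitem{pollard} D.~Pollard. \emph{Empirical Processes: Theory and Applications}. IMS, 1990.
\bibitem{rok} J.~Rivkin, P.~Okoroafor and M.~P. Kim. The sample complexity of multi-class omniprediction. arXiv:2612.32399, 2026.
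\bibitem{schervish} M.~J. Schervish. A general method for comparing probability assessors. \emph{Annals of Statistics}, 17, 1989.
\bibitem{strassen} V.~Strassen. The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}, 36, 1965.
\bibitem{vanfraassen} B.~C. van Fraassen. Belief and the will. \emph{Journal of Philosophy}, 81, 1984.
\bibitem{weatherson} B.~Weatherson. Deference and infinite frames. \emph{Australasian Journal of Logic}, 23(2), 2026.
\end{thebibliography}

\end{document}
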